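# Generating Sets for Lattices of Existentially Quantified Systems of Equations and Finite Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to equivalence, the existentially quantified systems of equations in $n$ given free variables form a lattice $\Lambda_n$. It is isomorphic to the lattice of substitutions over these variables, with unification as meet and anti-unification as join. We ask how many elements are needed to generate it. Let the alphabet be finite and contain a constant and a symbol of arity at least two. We prove that for every $n\ge4$ the infinite lattice $\Lambda_n$ is generated by four quantifier-free systems and by no three elements, however large the alphabet is. For $n=3$ the least number of generators is four or five. For $n=2$ it is finite, but has no bound independent of the alphabet. The lattice $\Lambda_1$ of terms is finitely generated iff there is no unary symbol. Finally, over a suitable finite alphabet we construct a finite set of terms whose closure under unification and anti-unification is not recursive.

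## 1 Introduction

In this paper we study what can be obtained from finitely many systems of equations by the two lattice operations alone. An *$\mathcal E$-formula* is an existentially quantified system of equations between terms. Extending the theory of [8], Komara [7] proved that $\mathcal E$-formulas modulo equivalence form a complete lattice, isomorphic to the lattice of finite substitutions. The formulas with free variables among $x_1,\dots,x_n$ form a sublattice $\Lambda_n$. In particular, $\Lambda_1$ is the lattice of terms of Plotkin [10] and Reynolds [11].

A consistent $\mathcal E$-formula has only finitely many generalizations [7, Proposition 4.9]. So finitely many formulas with a consistent conjunction generate a finite sublattice, and one might expect every finitely generated sublattice to be finite. We show that this fails in two strong ways. If the alphabet is finite and has a constant and a symbol of arity at least two, then four systems of equations generate the whole of $\Lambda_n$ for each $n\ge4$. Over a suitable finite alphabet, a finitely generated sublattice need not even be recursive. Both results rest on one observation. If a fact is derived twice with different auxiliary information, then the join of the two results keeps the fact and forgets the rest.

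We know of no earlier work on generating sets of these lattices. The closest result for terms is due to Ježek [6], who found three terms lying in no finite set closed under unification and *subterms*. The models for our main theorem come from lattice theory. Four generators suffice for finite partition lattices (Strietz [12], Zádori [13], see also [3]) and for the subspace lattices of finite-dimensional spaces of dimension at least three over prime fields (Gelfand and Ponomarev [4]). For subspace lattices of a fixed dimension, the number of generators grows with the number of generators of the field (Czédli [2]). In our main theorem it does not grow with the alphabet.

Section 2 fixes the notation. Section 3 gives two conditions under which a sublattice is all of $\Lambda_n$. The main result is Theorem 4.1 in Section 4. Section 5 treats $n\le3$ and alphabets without symbols of arity at least two. For $n=3$ we leave open whether four generators always suffice. In the last section we construct the non-recursive sublattice (Theorem 6.1).

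## 2 Notation and definitions

Throughout, $L$ is a finite alphabet of function symbols. It contains a constant $a$ and at least one symbol of positive arity.

**Formulas and tuples.** For $\mathcal E$-formulas we write $E\preceq E'$ if $E\to E'$ follows from the free equality axioms of $L$. Let $T=(t_1,\dots,t_n)$ be a tuple of terms whose variables $z_1,\dots,z_k$ differ from $x_1,\dots,x_n$. It represents the substitution $\{x_1\leftarrow t_1,\dots,x_n\leftarrow t_n\}$ and the formula
$$(\exists z_1)\dots(\exists z_k)(x_1=t_1\wedge\dots\wedge x_n=t_n).$$
Every consistent $\mathcal E$-formula with free variables among $x_1,\dots,x_n$ is equivalent to one of this form, and $T\preceq T'$ iff $T$ is an instance of $T'$ [7, Theorem 5.13]. So we regard $\Lambda_n$ as the set of $n$-tuples up to renaming of variables, together with a least element $\bot$. The greatest element $\top$ is a tuple of distinct variables. We denote by $\operatorname{gen}(\Lambda_n)$ the least size of a set which generates $\Lambda_n$ under binary meets and joins.

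A position $i$ is *isolated* in $T$ if $t_i$ is a variable with no other occurrence in $T$. By $[x_i=s]$ we mean the tuple with $s$ at position $i$ and all other positions isolated. The notation $[x_i=s,\,x_j=t]$ is analogous, and here $s$ and $t$ may share variables.

**Meets and joins.** The meet $T\wedge T'$ is the conjunction. It is computed by renaming the tuples apart and unifying them. The join is not the disjunction, so we write it as $\sqcup$. It is computed as follows [10, 11, 5]. Fix distinct variables $v(s,t)$, one for each ordered pair of terms. Put
$$g(s_1,\dots,s_k)\sqcup g(t_1,\dots,t_k)=g(s_1\sqcup t_1,\dots,s_k\sqcup t_k)\qquad(k\ge0),$$
and $s\sqcup t=v(s,t)$ in all other cases. Then $T\sqcup T'=(t_1\sqcup t'_1,\dots,t_n\sqcup t'_n)$. Induction on $t$ gives
$$t\sigma\sqcup t\tau=t(\sigma\sqcup\tau),\qquad\text{where }z(\sigma\sqcup\tau)=z\sigma\sqcup z\tau.\tag{1}$$

**Lemma 2.1.** *Let $T$ and $T'$ be tuples.*

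1. *A position isolated in $T$ or in $T'$ is isolated in $T\sqcup T'$.*
2. *If every position other than $i$ is isolated in $T$ or in $T'$, and $t'_i$ is an instance of $t_i$, then $T\sqcup T'=[x_i=t_i]$.*

**Proof:** The variable $v(s,t)$ occurs in the join only at places where $T$ has $s$ and $T'$ has $t$. This gives 1). For 2), apply (1) with $\sigma$ the identity to see that $t_i\sqcup t'_i$ is a variant of $t_i$. $\Box$

**Flat elements.** A tuple is *flat* if each component is a variable or $a$. To any tuple we attach the partition of $\{0,1,\dots,n\}$ in which $i$ and $j$ lie in one block iff $t_i$ and $t_j$ are identical, where $t_0$ is $a$. This is a bijection between flat elements and partitions. On the corresponding equivalence relations, $\sqcup$ is the intersection and $\wedge$ is the transitive closure of the union. For an arbitrary tuple $T$,
$$T\sqcup(a,\dots,a)\ \text{ is the flat element with the same partition as }T.\tag{2}$$
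We denote by $e_{ij}$ the flat element whose only non-singleton block is $\{i,j\}$. Every flat element other than $\top$ is a meet of such elements. For $n\ge2$ we also have $\top=e_{01}\sqcup e_{02}$.

**Available terms.** Let $S$ be a sublattice of $\Lambda_n$. A term $t$ is *available* in $S$ if $[x_i=t]\in S$ for all $i=1,\dots,n$. The most general common instance of available terms, if it exists, is again available.

**Lemma 2.2.** *Let $S$ contain all flat elements. If $[x_j=t]\in S$ and $[x_h=t]\in S$ for some $j\ne h$, then $t$ is available.*

**Proof:** For $i\notin\{j,h\}$, Lemma 2.1 gives $[x_i=t]=([x_j=t]\wedge e_{ij})\sqcup([x_h=t]\wedge e_{ih})$. $\Box$

## 3 Generating ground terms

In this section we reduce the generation of $\Lambda_n$ to that of a few particular elements. Fix distinct ground terms $c_1,c_2,\dots$, all different from $a$.

**Lemma 3.1.** *If every ground term is available in a sublattice $S$ of $\Lambda_n$, then $S=\Lambda_n$.*

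**Proof:** By meets, $S$ contains all ground tuples and $\bot$. Let $T$ have variables $z_1,\dots,z_k$, and put $z_l\sigma=a$ and $z_l\tau=c_l$. The terms $a\sqcup c_l=v(a,c_l)$ are distinct variables. So $T=T\sigma\sqcup T\tau$ by (1). $\Box$

Let $m$ be the greatest arity in $L$. Let $\Delta$ consist of $c_1,\dots,c_m$ and of the terms $g(a,\dots,a)$ and $g(c_1,\dots,c_k)$, for every symbol $g$ of arity $k\ge0$. This finite set contains all constants and does not depend on $n$.

**Proposition 3.2.** *Let $n\ge3$. If every term of $\Delta$ is available in a sublattice $S$ of $\Lambda_n$, then $S=\Lambda_n$.*

**Proof:** Fix a symbol $g$ of arity $k\ge1$ and an index $l\le k$. For $i\ne j$, the element
$$K_{ij}=[x_i=g(z_1,\dots,z_k),\ x_j=z_l]$$
is the join of $[x_i=g(a,\dots,a),\,x_j=a]$ and $[x_i=g(c_1,\dots,c_k),\,x_j=c_l]$. Hence $K_{ij}\in S$.

Let $t$ be an available ground term. For distinct $i,j,h$, Lemma 2.1 gives
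$$(K_{ij}\wedge[x_j=t])\sqcup(K_{ih}\wedge[x_h=t])=[x_i=g(z_1,\dots,z_{l-1},t,z_{l+1},\dots,z_k)].$$
So the term on the right is available. Taking the meet over $l$, we see that $g(t_1,\dots,t_k)$ is available whenever the ground terms $t_1,\dots,t_k$ are. By induction all ground terms are available, and Lemma 3.1 applies. $\Box$

Suppose now that $L$ has a symbol $f$ of arity at least two. Then the whole of $\Delta=\{d_1,\dots,d_r\}$ can be stored in one term. We write
$$\langle s,t\rangle=f(s,t,a,\dots,a),\qquad b=\langle a,a\rangle,\qquad d=\langle d_1,\langle d_2,\dots\langle d_r,a\rangle\dots\rangle\rangle .$$
Since $r\ge2$, the terms $a$, $b$ and $d$ are distinct. For $i\neq j$ put
$$P_{ij}=[x_i=\langle y,z\rangle,\ x_j=y],\qquad Q_{ij}=[x_i=b,\ x_j=a].$$

**Proposition 3.3.** *Let $n\ge3$ and let $L$ have a symbol of arity at least two. Suppose that a sublattice $S$ of $\Lambda_n$ has the following properties:*

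- *(a) $S$ contains all flat elements;*
- *(b) the terms $\langle a,y\rangle$, $\langle y,y\rangle$ and $\langle y,d\rangle$ are available;*
- *(c) $P_{ij}\in S$ for some $i\ne j$.*

*Then $S=\Lambda_n$.*

**Proof:** By (a), the constant $a$ is available. By (b) and meets, so are $b$ and $\langle d,d\rangle$. Hence all $Q_{ij}$ lie in $S$.

For distinct $i,j,h$ we have
$$P_{ih}=(P_{ij}\wedge e_{jh})\sqcup Q_{ih},\qquad P_{hj}=(P_{ij}\wedge e_{ih})\sqcup Q_{hj}.$$
Indeed, in each join the two non-isolated components are $\langle v(y,a),v(z,a)\rangle$ and $v(y,a)$. As $n\ge3$, any ordered pair of distinct indices can be reached from any other by changing one index at a time. So all $P_{ij}$ lie in $S$.

If a ground term $\langle s,t\rangle$ is available, then so is $s$, because
$$[x_j=s]=(P_{ij}\wedge[x_i=\langle s,t\rangle])\sqcup(P_{hj}\wedge[x_h=\langle s,t\rangle]).\tag{3}$$
In particular $d$ is available. Therefore, for all $i\ne j$, the sublattice $S$ contains
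$$[x_i=\langle y,d\rangle,\ x_j=d]\sqcup Q_{ij}=[x_i=\langle y,z\rangle,\ x_j=z].$$
Using these elements in (3) in place of $P_{ij}$ and $P_{hj}$, we see that $t$ is also available whenever the ground term $\langle s,t\rangle$ is. Decomposing $d$ step by step, we obtain $d_1,\dots,d_r$. Now Proposition 3.2 applies. $\Box$

## 4 Four generators

This section is devoted to the following theorem.

**Theorem 4.1.** *Let $L$ be finite and contain a constant and a symbol of arity at least two. Then $\operatorname{gen}(\Lambda_n)=4$ for every $n\ge4$. The four generators can be chosen to be quantifier-free systems of equations.*

We need two lemmas. The first gives the lower bound. Its proof uses a standard device of lattice theory, known as Wille's $D_2$-lemma, together with the finiteness of the set of generalizations of a tuple.

**Lemma 4.2.** *If $n\ge2$, then $\operatorname{gen}(\Lambda_n)\ge4$.*

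**Proof:** We first note that for every $J\ne\top$, infinitely many elements are not below $J$. This is clear for $J=\bot$. If $J$ has a non-variable component at position $i$, take the ground tuples with a different principal symbol at $i$. There are infinitely many, since $n\ge2$. Otherwise two components of $J$ are the same variable, and we take the ground tuples which differ at these positions.

Suppose that $E_1,E_2,E_3$ generate $\Lambda_n$. None of them is $\bot$ or $\top$, since otherwise they would generate at most five elements. Divide the indices into two nonempty groups. Let $I$ be the meet of the generators in the first group and $J$ the join of those in the second. The set
$$\{E\mid I\preceq E\}\cup\{E\mid E\preceq J\}$$
is a sublattice containing the generators, so it is $\Lambda_n$. If $I\ne\bot$, its first part is finite, and hence $J=\top$.

Thus $I=\bot$ or $J=\top$ for every division. Taking a one-element group on either side, we get $E_i\sqcup E_j=\top$ and $E_i\wedge E_j=\bot$ for all $i\ne j$. Then $\{\bot,\top,E_1,E_2,E_3\}$ is a sublattice. This is impossible, because $\Lambda_n$ is infinite. $\Box$

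The second lemma concerns partitions. Four-generation of partition lattices is known [12, 13], but we need generators with isolated positions in which terms can be stored. The proof adapts the zigzag method and the circle principle of Zádori [13]; see [3, Lemma 2.5].

Let $n\ge4$, and let both $x_0$ and $x_{n+1}$ stand for $a$. For an integer $k$ put
$$M_k=\bigwedge_{\substack{0\le i\le n\\ i-k\text{ even}}}(x_i=x_{i+1}),\qquad\quad N_k=\bigwedge_{\substack{2\le i\le n-1\\ i-k\text{ even}}}(x_i=a).$$
These are flat elements, and they depend only on the parity of $k$.

**Lemma 4.3.** *For $n\ge4$, the sublattice $S$ generated by $M_0,M_1,N_0,N_1$ contains all flat elements.*

**Proof:** We compute with partitions. For $1\le k\le n-3$, let $Z_k$ have the single non-singleton block $\{0,\dots,k\}$. Let $Z_{n-2}$ have the two blocks $\{0,\dots,n-2\}$ and $\{n-1,n\}$.

The pairs of $M_{n-1}$ are $\{n-1,n\},\{n-3,n-2\},\dots$, ending with $\{1,2\}$ or $\{0,1\}$. The element $N_n$ connects $0$ with those of $n-2,n-4,\dots$ that are at least $2$. Hence
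$$Z_{n-2}=M_{n-1}\wedge N_n.$$

Let $2\le k\le n-2$. The non-singleton blocks of $Z_k\sqcup M_k$ are $\{k-2,k-1\},\{k-4,k-3\},\dots$, ending with $\{1,2\}$ or $\{0,1\}$. The element $Z_k\sqcup N_{k-1}$ connects $0$ with those of $k-1,k-3,\dots$ that are at least $2$. For $k=n-2$ the block $\{n-1,n\}$ contributes nothing, since both $M_{n-2}$ and $N_{n-3}$ separate it. Therefore
$$Z_{k-1}=(Z_k\sqcup M_k)\wedge(Z_k\sqcup N_{k-1}).$$
So $e_{01}=Z_1\in S$. The reflection which fixes $0$ and sends $i$ to $n+1-i$ permutes the four generators. Hence $e_{0n}\in S$ as well.

Let $1\le i\le n-2$. The block of $0$ in $e_{0i}\wedge M_i$ contains $i+1$ and is contained in $\{0,1,n,i,i+1\}$. The only non-singleton block of $N_{i+1}$ contains $0$ and $i+1$, but none of $1,n,i$. So
$$e_{0,i+1}=(e_{0i}\wedge M_i)\sqcup N_{i+1},$$
and by induction all $e_{0i}$ lie in $S$.

For $1\le i\le n-1$, the pair $\{i,i+1\}$ is a block of $M_i$. Hence $e_{i,i+1}=(e_{0i}\wedge e_{0,i+1})\sqcup M_i$ lies in $S$. We now have all edges of the cycle $0,1,\dots,n,0$. For any $i\ne j$, form the meet of the edges along each of the two arcs from $i$ to $j$. The join of these two meets is $e_{ij}$. $\Box$

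**Proof of Theorem 4.1:** By Lemma 4.2 it suffices to give four generators. Let $S$ be generated by $M_0$, $M_1$ and
$$G=N_1\wedge(x_1=b)\wedge(x_2=\langle b,d\rangle),\qquad H=N_0\wedge(x_3=\langle d,d\rangle)\wedge(x_n=\langle a,d\rangle).$$
At the positions $1,2,3,n$ these tuples are as follows.

| | $1$ | $2$ | $3$ | $n$ |
|---|---|---|---|---|
| $G$ | $b$ | $\langle b,d\rangle$ | $a$ | isolated |
| $H$ | isolated | $a$ | $\langle d,d\rangle$ | $\langle a,d\rangle$ |

Each remaining position is isolated in $G$ if it is even, and in $H$ if it is odd. We verify the conditions of Proposition 3.3.

(a) We have $M_0\wedge M_1=(a,\dots,a)$. By (2), its joins with $G$ and $H$ are $N_1$ and $N_0$. So $S$ contains all flat elements by Lemma 4.3.

(b) The table gives
$$\begin{aligned}
(G\wedge e_{1n})\sqcup H&=[x_n=\langle a,y\rangle], &\qquad G\sqcup(H\wedge e_{1n})&=[x_1=\langle a,y\rangle],\\
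(G\wedge e_{2n})\sqcup H&=[x_n=\langle y,d\rangle], & G\sqcup(H\wedge e_{13})&=[x_1=\langle y,y\rangle].
\end{aligned}$$
In these joins $y$ is $v(b,a)$ in $\langle y,d\rangle$, and $v(a,d)$ in the other three. Positions $2$ and $3$ carry the variables $v(\langle b,d\rangle,a)$ and $v(a,\langle d,d\rangle)$, which differ from each other and from $y$. The other undisplayed positions are isolated by Lemma 2.1(1).

Next, Lemma 2.1(2) gives
$$([x_n=\langle y,d\rangle]\wedge e_{2n})\sqcup G=[x_2=\langle y,d\rangle],\qquad([x_1=\langle y,y\rangle]\wedge e_{13})\sqcup H=[x_3=\langle y,y\rangle].$$
Each of the three terms has now been obtained at two different positions. By Lemma 2.2 they are available.

(c) By (b), the term $b$ is available. So $S$ contains
$$(G\wedge[x_n=b])\sqcup Q_{2n}=[x_2=\langle v(b,a),v(d,a)\rangle,\ x_n=v(b,a)]=P_{2n}.$$

Hence $S=\Lambda_n$. $\Box$

**Example 4.1.** For $n=4$ the generators are
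$$(a,y,y,a),\qquad(y,y,z,z),\qquad(b,\langle b,d\rangle,a,y),\qquad(y,a,\langle d,d\rangle,\langle a,d\rangle).$$
Every quadruple of terms is obtained from these four by unification and anti-unification.

## 5 Fewer variables and unary alphabets

We now examine the two main assumptions of Theorem 4.1, beginning with $n\ge4$.

**Theorem 5.1.** *Let $L$ be as in Theorem 4.1. Then:*

1. *$4\le\operatorname{gen}(\Lambda_3)\le5$.*
2. *$\Lambda_2$ is finitely generated. If $L$ has $k$ constants and only one other symbol, then $\operatorname{gen}(\Lambda_2)\ge k/2$.*
3. *$\Lambda_1$ is finitely generated iff $L$ has no unary symbol.*

**Proof:** 1) The lower bound is Lemma 4.2. Let $S$ be generated by $(y,y,y)$, $e_{03}$ and
$$G=(b,\langle b,d\rangle,y),\qquad H_1=(y,a,\langle a,d\rangle),\qquad H_2=(a,y,\langle d,d\rangle).$$
The meet of the first two generators is $(a,a,a)$. Applying (2) to $H_1$ and $H_2$, we get $e_{02}$ and $e_{01}$. For distinct $i,j\ge1$ we have $e_{ij}=(e_{0i}\wedge e_{0j})\sqcup(y,y,y)$. So $S$ contains all flat elements.

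As in the proof of Theorem 4.1, direct computation gives
$$\begin{aligned}
(G\wedge e_{13})\sqcup H_1&=[x_3=\langle a,y\rangle],\\
(G\wedge e_{23})\sqcup H_1&=[x_3=\langle y,d\rangle],\\
(G\wedge e_{13})\sqcup H_2&=[x_3=\langle y,y\rangle].
\end{aligned}$$
If $t$ is one of these terms and was obtained with $e_{i3}$, then $([x_3=t]\wedge e_{i3})\sqcup G=[x_i=t]$ by Lemma 2.1. So all three terms are available, and hence so is $b$. Finally $P_{23}=(G\wedge[x_3=b])\sqcup Q_{23}$, and Proposition 3.3 applies.

2) If a tuple $T$ has exactly $l\ge1$ variables, then $\theta\mapsto T\theta$ induces an isomorphism from $\Lambda_l$ onto the ideal $\{E\mid E\preceq T\}$. For $l\ge3$ this ideal is therefore finitely generated. So some finitely generated sublattice $S$ of $\Lambda_2$ contains, for $i=1,2$:

- the element $[x_i=c]$ for every constant $c$;
- the ideal below $[x_i=g(z_1,\dots,z_l)]$ for every $g$ of arity $l\ge2$;
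- the ideal below $[x_i=g(\langle y,z\rangle)]$ for every unary $g$.

A ground term whose principal symbol is not unary is then available. If a ground term $t$ has a unary principal symbol $g$, then $[x_1=t]=(t,b)\sqcup(t,g(b))\in S$, and symmetrically for $x_2$. By Lemma 3.1, $S=\Lambda_2$.

Now let $f$ be the only non-constant symbol. Call a pair *shallow* if $f$ does not occur in it. For a constant $c$, remove from $\Lambda_2$ all shallow pairs containing $c$. We claim that a sublattice remains. If a meet is shallow and contains $c$, then both arguments are shallow and one of them contains $c$. If a join of two remaining pairs has the component $c$, then both arguments have $c$ at that position and the principal symbol $f$ at the other. So the join is not shallow.

Thus a generating set contains, for each constant, a shallow pair in which that constant occurs. A shallow pair contains at most two constants, so there are at least $k/2$ generators.

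3) Suppose that there is no unary symbol. Then $\Lambda_1$ consists of $\top$ and the finitely many ideals below the terms $g(z_1,\dots,z_l)$. Each ideal has two elements or is isomorphic to $\Lambda_l$ with $l\ge2$. So $\Lambda_1$ is finitely generated.

Suppose that $g$ is unary. For $l\ge1$, let $S_l$ consist of $\bot$ and all terms which are not instances of $g^l(y)$. This set is closed under joins. Consider unifiable terms $g^i(s)$ and $g^j(t)$, where $i\le j<l$ and neither $s$ nor $t$ begins with $g$. If $i<j$, then $s$ is a variable and the meet is $g^j(t)$. If $i=j$, then the meet is $g^i(s\wedge t)$, and $s\wedge t$ does not begin with $g$. So $S_l$ is a proper sublattice. Every finite set lies in some $S_l$. $\Box$

We do not know whether $\operatorname{gen}(\Lambda_3)=4$ for all these alphabets.

If all symbols have arity at most one, then a tuple contains at most $n$ constants. Every constant must occur in some generator. So with $k$ constants we have $\operatorname{gen}(\Lambda_n)\ge k/n$, and the assumption on arities in Theorem 4.1 cannot be dropped. It is needed only to make the threshold for $n$ independent of the alphabet.

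**Proposition 5.2.** *Let $L$ be any finite alphabet with a constant and a symbol of positive arity. Then $\operatorname{gen}(\Lambda_n)=4$ for all $n\ge2|\Delta|$.*

**Proof:** Let $s_1,\dots,s_k$ be the terms of $\Delta$ other than $a$, so that $n\ge2k+2\ge4$. Take $M_0$, $M_1$ and
$$G=N_1\wedge\bigwedge_{l=1}^k(x_{2l}=s_l),\qquad H=N_0\wedge\bigwedge_{l=1}^k(x_{2l+1}=s_l).$$
All flat elements are generated as in the proof of Theorem 4.1. For $i\in\{1,n\}$ we have
$$(G\wedge e_{i,2l})\sqcup(H\wedge e_{i,2l+1})=[x_i=s_l].$$
Indeed, positions $2,\dots,2k+1$ carry the distinct variables $v(s_j,a)$ and $v(a,s_j)$, and every further position other than $i$ is isolated in one of the arguments. Now apply Lemma 2.2, Proposition 3.2 and Lemma 4.2. $\Box$

## 6 A non-recursive sublattice

Meets, joins and equality in $\Lambda_n$ are computable, so every finitely generated sublattice is recursively enumerable. We show that it need not be recursive.

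**Theorem 6.1.** *There is a finite alphabet for which every $\Lambda_n$, $n\ge1$, has a finitely generated sublattice that is not recursive. In particular, over this alphabet there is a finite set of terms whose closure under unification and anti-unification is not recursive.*

We simulate a machine in $\Lambda_2$. The difficulty is that joins generalize configurations and meets recombine them, so the sublattice contains much more than correct computations. To keep control we attach to each configuration its history, an idea familiar from reversible computation [1]. We also use two copies of the machine, which no generator connects.

**Rules.** Fix a register machine [9] whose halting set $W\subseteq\mathbb N$ is not recursive and which empties its registers before halting. Write $\bar k=s^k(0)$. A configuration is a term $q(z,y_1,y_2,\dots)$, where $q$ is a state, $z$ is a copy of the input and the $y_i$ are the registers. Let $R$ consist of the following rules:

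- $\mathit{init}(z)\to\mathit{init}(s(z))$ and $\mathit{init}(z)\to q_{\rm start}(z,z,0,\dots,0)$;
- $q(\dots,y_i,\dots)\to q'(\dots,s(y_i),\dots)$ for each increment instruction;
- $q(\dots,s(y_i),\dots)\to q'(\dots,y_i,\dots)$ and $q(\dots,0,\dots)\to q''(\dots,0,\dots)$ for each test-and-decrement instruction;
- $q_{\rm halt}(z,0,\dots,0)\to\mathit{out}(z)$;
- $\alpha:\mathit{out}(z)\to\mathit{cnt}(z)$, $\ \beta:\mathit{cnt}(s(z))\to\mathit{cnt}(z)$ and $\gamma:\mathit{cnt}(0)\to\mathit{end}$;
- the idle rule $\iota:z\to z$.

Terms over the function symbols of these rules are called *data terms*. A rule $\rho:\ell\to r$ acts on data terms at the root only, as the partial map $\rho\cdot\ell\sigma=r\sigma$. Since $\ell$ and $r$ have the same variables, this map is well defined and injective. If $\rho\cdot t$ and $\rho\cdot t'$ are defined, then
$$\rho\cdot(t\theta)=(\rho\cdot t)\theta,\qquad\rho\cdot(t\sqcup t')=(\rho\cdot t)\sqcup(\rho\cdot t'),\tag{4}$$
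where the second identity follows from (1). A word over $R$ acts by applying its letters from right to left.

Put $t_0=\mathit{init}(0)$. Then $k\in W$ iff $w\cdot t_0=\mathit{out}(\bar k)$ for some word $w$. Call a word $u$ *executable* if $uw\cdot t_0$ is defined for some $w$. The word $u_k=\gamma\beta^k\alpha$ applies only to $\mathit{out}(\bar k)$. So
$$u_k\text{ is executable}\quad\text{iff}\quad k\in W.\tag{5}$$

**Generators.** The alphabet consists of the data symbols, a unary symbol $\rho$ for each rule, a constant $\mathit{nil}$, and binary symbols $A_0,A_1,B_0,B_1$. A *history* is a term $w(\mathit{nil})$ or $w(y)$, where $w$ is a word over $R$. A *record* is a term $X_p(h,t)$, where $X\in\{A,B\}$, $p\in\{0,1\}$, $h$ is a history and $t$ is a data term.

Let $S$ be the sublattice of $\Lambda_2$ generated by
$$[x_i=X_p(\mathit{nil},t_0)]\qquad\text{and}\qquad[x_i=X_p(y,\ell),\ x_j=X_{p'}(\rho(y),r)],\tag{6}$$
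for all $X\in\{A,B\}$, $p,p'\in\{0,1\}$, $\{i,j\}=\{1,2\}$ and all rules $\rho:\ell\to r$. Here $y$ is a new variable. Put
$$E_k=\bigl(A_0(u_k(y),\mathit{end}),\ B_0(y,\mathit{out}(\bar k))\bigr).$$

**Lemma 6.2.** *If $k\in W$, then $E_k\in S$.*

**Proof:** We show by induction on $w$ that all four records $X_p(w(\mathit{nil}),w\cdot t_0)$ are available whenever $w\cdot t_0$ is defined. For the empty word this holds by (6).

Suppose that the ground records $X_0(h,t)$ and $X_1(h,t)$ are available and that $\rho\cdot t$ is defined. By a meet with a generator, $S$ contains
$$[x_i=X_p(h,t),\ x_j=X_{p'}(\rho(h),\rho\cdot t)]\qquad\text{for }p=0,1.$$
The join of these two ground pairs is $[x_j=X_{p'}(\rho(h),\rho\cdot t)]$. This completes the induction.

Now take a shortest $w$ with $w\cdot t_0=\mathit{out}(\bar k)$. It does not contain $\iota$, so $w(\mathit{nil})$ and $\iota w(\mathit{nil})$ have different principal symbols. Substituting them for $y$ in $E_k$ gives two ground pairs of available records. Both lie in $S$, and by (1) their join is $E_k$. $\Box$

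For the converse we need an invariant. A pair is *sorted* if each component is a variable or a record, and the following three sets are disjoint: the variables which are components, the variables in histories, and the variables in data terms.

Let $\delta$ assign data terms to the history variables. We extend it to a partial map on histories by $\delta(\mathit{nil})=t_0$ and $\delta(\rho(h))=\rho\cdot\delta(h)$. A sorted pair is *admissible* if it satisfies two conditions.

- (i) There is $\delta$ such that $\delta(h)=t$ for each component $X_p(h,t)$ of the pair.
- (ii) If the pair has the form $(A_p(u(h),t),\,B_{p'}(h,t'))$ for a word $u$, then $u$ is executable.

**Lemma 6.3.** *The admissible pairs, together with $\bot$, form a sublattice of $\Lambda_2$.*

**Proof:** Let $U$ and $U'$ be admissible pairs without common variables, and let $\delta$ and $\delta'$ be given by (i).

*Join.* Each variable $v(g,g')$ of $U\sqcup U'$ comes from two components, two histories or two data terms. So the join is sorted. Each record in it has the form $X_p(h\sqcup h',t\sqcup t')$, where $X_p(h,t)$ and $X_p(h',t')$ are the corresponding components of $U$ and $U'$.

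For the history variables of the join put $\delta''(v(g,g'))=\delta(g)\sqcup\delta'(g')$. The right side is defined, because $g$ and $g'$ are subterms of histories on which $\delta$ and $\delta'$ are defined. Induction using (4) and $t_0\sqcup t_0=t_0$ gives
$$\delta''(h\sqcup h')=\delta(h)\sqcup\delta'(h')=t\sqcup t'.$$
This proves (i). If the join has the form in (ii), then so has its instance $U$, with the same $u$. This proves (ii).

*Meet.* Assume that $U\wedge U'\ne\bot$. Suppose that at some position one pair has a variable $z$ and the other has a record with principal symbol $X_p$. Replace $z$ throughout by $X_p(y,y')$, where $y$ and $y'$ are new. The meet does not change. Condition (i) persists if we assign $y'$ to $y$. Condition (ii) is vacuous for the new pair, since either $y$ occurs only once or both components begin with $X_p$. Repeating this, we may assume that at each position $i$ either both pairs have variables, or they have records $X_p(h_i,t_i)$ and $X_p(h'_i,t'_i)$ with the same principal symbol.

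The unification problem now splits into three systems without common variables: equations between variable components, the equations $h_i=h'_i$, and the equations $t_i=t'_i$. Solve them separately by the usual algorithm [8], and let $\theta$ be the union of the resulting most general unifiers. The meet $U\theta$ is sorted.

Put $\delta''(y)=\delta(y)\theta$ for history variables of $U$, and $\delta''(y)=\delta'(y)\theta$ for those of $U'$. By (4),
$$\delta''(h_i)=t_i\theta=t'_i\theta=\delta''(h'_i).$$
So $\delta''$ is defined on both sides of each history equation and gives them equal values. Every step of the algorithm preserves this property. For the passage from $\rho(h)=\rho(h')$ to $h=h'$, this is the injectivity of the rule $\rho$. Replacing $y$ by $h$ in the presence of the equation $y=h$ changes no value. Deleting or reversing an equation is harmless. Hence the solved system has the property too, that is, $\delta''(y\theta)=\delta''(y)$ for every history variable $y$. It follows that $\delta''(h_i\theta)=\delta''(h_i)=t_i\theta$, which proves (i).

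For (ii), suppose that $U\theta=(A_p(u(h),t),\,B_{p'}(h,t'))$. If $h=w(\mathit{nil})$, then $uw\cdot t_0=\delta''(u(h))$ is defined by (i), so $u$ is executable.

Otherwise $h_1\theta$ and $h_2\theta$ share a variable. Then the equations $h_1=h'_1$ and $h_2=h'_2$ share a variable, since the algorithm keeps variable-disjoint equations disjoint. As $U$ and $U'$ have no common variable, we may assume by symmetry that $h_1=w_1(y)$ and $h_2=w_2(y)$. From $w_1(y\theta)=uw_2(y\theta)$ we get $w_1=uw_2$. So $U$ itself has the form in (ii) with the word $u$, and $u$ is executable. $\Box$

**Proof of Theorem 6.1:** The generators (6) are admissible. For (i) take $\delta(y)=\ell$. Condition (ii) is vacuous, because no generator contains both an $A$-symbol and a $B$-symbol. By Lemma 6.3, every pair in $S$ is admissible.

If $E_k\in S$, then $u_k$ is executable by (ii), and $k\in W$ by (5). Together with Lemma 6.2, this shows that $E_k\in S$ iff $k\in W$. So $S$ is not recursive.

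For $n>2$, adding isolated positions is a computable lattice embedding of $\Lambda_2$ into $\Lambda_n$. For $n=1$, the map $(t,t')\mapsto A_0(t,t')$ is such an embedding. In each case the image of $S$ is finitely generated and not recursive. $\Box$
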